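# The Exact Limit of Derivative-Preserving Reachability Analysis: Optimal Expansion Points and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-preserving reachability analysis bounds the maximum of a smooth neural network over a norm ball using a first-order Taylor model and a bound $\gamma$ on the Hessian. We determine the best accuracy that any polynomial-time verifier can guarantee in terms of $\gamma$, the radius $\varepsilon$, and the gradient $g$ at the center. We show that the optimal expansion point, whose selection Sharifi and Fazlyab left as a non-convex problem, can be found efficiently. We then give an explicit formula $\Delta$ for the worst-case error of the resulting bound, on both Euclidean balls and boxes. Our main result is that any smaller error is NP-hard to guarantee, even for two-layer networks whose Hessian bound is certified by their own formula. On Euclidean balls, verification changes from convex to NP-hard exactly at $\varepsilon=\|g\|_2/(2\gamma)$. On boxes there is no such radius, and the optimal error is of order $\varepsilon^4$ when no entry of $g$ vanishes.

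## 1 Introduction

Safety verification of a neural network often reduces to bounding
$$J^*:=\max_{x\in\mathcal X}J(x),\tag{1}$$
where $\mathcal X$ is a set of inputs and $J$ is a scalar output of the network. For smooth activations, Sharifi and Fazlyab [1] compute a bound $\gamma$ on $\|\nabla^2J\|_2$ and use the derivative-preserving estimate
$$J^*\le\overline J(y):=\max_{x\in\mathcal X}\Big\{J(y)+\nabla J(y)^\top(x-y)+\frac\gamma2\|x-y\|_2^2\Big\}.\tag{2}$$
Their default expansion point $y$ is the center of $\mathcal X$. They observe that minimizing over $y$ is a non-convex problem, and they give an analytical step that is no worse than the center on boxes. The remaining error is removed by branch-and-bound (BnB).

The estimate (2) uses very little of the network. A verifier could also inspect all weights, solve semidefinite programs, evaluate higher derivatives, or split $\mathcal X$ polynomially many times. In this paper, we prove that once $y$ is chosen optimally, none of these improves the worst-case guarantee, unless P = NP. To our knowledge, this is the first hardness result for smooth network verification that matches an algorithm, including the constant.

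### 1.1 Contributions

- **Optimal expansion point.** We show that $\min_y\overline J(y)$ can be computed by the Frank–Wolfe method, with a number of gradient evaluations that has no explicit dependence on the dimension (Theorem 1).
- **Exact error.** For every gradient at the center, we find the worst-case error $\Delta$ of this bound on $\ell_2$ and $\ell_\infty$ balls, and construct networks that approach it (Propositions 1–3).
- **Matching lower bound.** We turn any certified two-layer spline network on which the bound is loose into an NP-hard family with the same looseness (Theorem 2). Hence $\Delta$ is the optimal error of polynomial-time verification (Theorem 3).
- **Standard activations.** The lower bound extends to tanh, sigmoid, and softplus networks with a given valid Hessian bound, after an arbitrarily small change in the gradient and in $\gamma$ (Proposition 4).

After reviewing related work, we formulate the problem in §2. We optimize the expansion point in §3 and compute the resulting error in §4. The reduction is in §5, and §6 combines these results. Longer proofs are in Appendix A.

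### 1.2 Related Work

**Curvature-Based Verification:** Hessian bounds for neural networks were developed in [1–3], and the recent method HiTaB [4] adds a second-order model with a cubic remainder. These works provide upper bounds and do not show that a better guarantee is impossible. On Euclidean balls, Singla and Feizi [2] solve a convex dual problem and give an a posteriori test for its exactness.

**Global Optimization:** Adding a quadratic that makes the objective concave is the $\alpha$BB relaxation [5, 6]. Its classical error bound is the case $g=0$ of our upper bound. The tractability of Euclidean balls of radius below $\|g\|_2/(2\gamma)$ goes back to Polyak [7]. We prove that this radius cannot be enlarged. We also use the standard Frank–Wolfe analysis [8, 9] and the idea of smooth convex interpolation [10].

**Hardness of Verification:** Exact verification is NP-hard for ReLU networks [11], and range approximation is hard for sigmoid-like activations [12]. For smooth objectives, oracle lower bounds are classical [13], and Talwar [14] proves NP-hardness at a small constant accuracy for efficiently computable functions on the ball. These results do not identify the optimal error for an explicit network with a given gradient and Hessian bound.

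**Tight Inapproximability:** Our reduction starts from Smooth Label Cover [15, 16]. The consistency subspace and its decoding are due to Guruswami, Raghavendra, Saket, and Wu [16], and we follow the version of Briët, Regev, and Saket [17]. Labels are encoded by long codes [18]. Turning relaxation gaps into hardness is the paradigm of Raghavendra [19], although we need no Unique Games assumption. The new ingredients are a two-layer test whose Hessian certificate loses nothing, and an embedding that adds this test to a given network without increasing $\gamma$.

### 1.3 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. An unmarked norm is Euclidean, and $\mathbb E$ denotes a uniform average. The Huber function is
$$H(z):=\max_{|x|\le1}\big(zx-x^2/2\big).$$
It satisfies $H(z)\le z^2/2$ for all $z$, and $H(z)=z-\frac12+\frac12(1-z)_+^2$ for $z\ge0$.

## 2 Problem Statement

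A *verifier* receives a network $J$, a set $\mathcal X$, and a Hessian bound $\gamma>0$. It returns a number $U\ge J^*$, and its *error* is $U-J^*$. We seek the smallest error that can be guaranteed in polynomial time as a function of the *data* $(g,\gamma,\mathcal X)$.

**Input set:** We absorb the center into the biases, so that $g=\nabla J(0)$ and
$$\mathcal X=\{x\in\mathbb R^n:\|x\|_p\le\varepsilon\},\qquad p\in\{2,\infty\}.$$
All extreme points of $\mathcal X$ have the same Euclidean norm $R$. It equals $\varepsilon$ for $p=2$ and $\varepsilon\sqrt n$ for $p=\infty$.

**Neural network model:** Our upper bounds apply at any depth, under the following assumption.

**Assumption 1 (Curvature Bound).** On $\mathcal X$, the function $J$ coincides with a function on $\mathbb R^n$ whose gradient is $\gamma$-Lipschitz in the Euclidean norm.

The localized bounds of [1] have this property. They use only bounds on the derivatives of each activation over its pre-activation interval. These remain valid when the activation is continued outside the interval, quadratically for the two-layer bound and linearly for the multi-layer bound.

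Our lower bounds use two-layer networks $J(x)=c_0+\sum_jc_j\sigma_j(w_j^\top x+b_j)$. Let $[\alpha'_j,\beta'_j]$ be the range of $\sigma_j''(w_j^\top x+b_j)$ over $\mathcal X$. The Hessian bounds of [1, §5.1] are
$$M=\sum_j\max(c_j\alpha'_j,c_j\beta'_j)\,w_jw_j^\top,\qquad N=\sum_j\min(c_j\alpha'_j,c_j\beta'_j)\,w_jw_j^\top.\tag{3}$$
We call the network *$\gamma$-certified* if $-\gamma I\preceq N\preceq M\preceq\gamma I$.

A *spline network* is a two-layer network with rational weights whose activations are $C^2$ piecewise cubics, with rational knots and coefficients, that are affine outside a bounded interval. Adding a linear term makes such an activation nondecreasing, and an identity neuron cancels this term without changing (3). Spline networks therefore belong to the model of [1].

**Lifts:** In fixed dimension, gridding reaches any fixed accuracy, so a lower bound must let the dimension grow. For a perfect square $m$, define
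$$Qx=m^{-1/2}(x,\dots,x)\in\mathbb R^{nm},\qquad\mathcal X'=\{x':\|x'\|_p\le\varepsilon m^{1/p-1/2}\}.$$
Then $Q$ is an isometry, $Q\mathcal X\subseteq\mathcal X'$, and $Q^\top\mathcal X'=\mathcal X$. We call $(Qg,\gamma,\mathcal X')$ a *lift* of $(g,\gamma,\mathcal X)$. A lift of a lift is again a lift.

Lifting preserves $R$. For $p=2$ it preserves $\kappa:=\|g\|/(\gamma\varepsilon)$, and for $p=\infty$ it repeats each $\kappa_i:=|g_i|/(\gamma\varepsilon)$ exactly $m$ times.

## 3 Optimal First-Order Bound

Under Assumption 1, the $\alpha$BB function
$$\Phi(x):=J(x)+\frac\gamma2\big(R^2-\|x\|^2\big)\tag{4}$$
is concave on $\mathcal X$, and its gradient is $2\gamma$-Lipschitz. Let $x^*(y)$ be an extreme point of $\mathcal X$ that maximizes $\nabla\Phi(y)^\top x$. This is the closed-form maximizer of [1, Proposition 5]. Consider the iteration
$$y_0=0,\qquad y_{k+1}=y_k+\frac2{k+2}\big(x^*(y_k)-y_k\big).\tag{5}$$

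**Theorem 1 (Optimal expansion point).** *Under Assumption 1,*
$$B:=\min_{y\in\mathcal X}\overline J(y)=\max_{x\in\mathcal X}\Phi(x),$$
*and every maximizer of $\Phi$ is an optimal expansion point. Moreover, for $K\ge1$,*
$$\min_{k<K}\overline J(y_k)\le B+\frac{16\gamma R^2}{K+1}.$$

*Proof.* Let $q_y(x)$ be the objective in (2). Expanding the square gives
$$q_y(x)+\frac\gamma2\big(R^2-\|x\|^2\big)=\Phi(y)+\nabla\Phi(y)^\top(x-y).$$
Both $q_y$ and the right-hand side are convex in $x$, and they agree at the extreme points of $\mathcal X$. Hence
$$\overline J(y)=\Phi(y)+\max_{x\in\mathcal X}\nabla\Phi(y)^\top(x-y).\tag{6}$$
By concavity, this is at least $\max\Phi$. At a maximizer of $\Phi$ the last term vanishes, which proves the first claim.

Put $s=2/(k+2)$. Since $\mathcal X$ has diameter $2R$, smoothness and (6) give
$$\Phi(y_{k+1})\ge(1-s)\Phi(y_k)+s\overline J(y_k)-4\gamma R^2s^2.$$
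Multiplying by $(k+1)(k+2)/2$ and summing over $k<K$, we obtain
$$\frac{K(K+1)}2\,\Phi(y_K)\ge\sum_{k<K}(k+1)\overline J(y_k)-8\gamma R^2K.$$
The second claim follows from $\Phi(y_K)\le B$. ∎

**Comparison with the analytical step of [1].** Identity (6) shows that the derivative-preserving bound is the Frank–Wolfe dual bound for $\Phi$. The step in [1, Proposition 6] is one short Frank–Wolfe step. Repeating it with the step sizes in (5) solves the expansion-point problem globally.

## 4 Worst-Case Error of the Optimal Bound

We now compute the largest possible value of $B-J^*$ for given data. Define
$$\chi(s):=\min_{|x|\le1}\Big\{(x-s)^2+\frac{1-x^2}2\Big\}=\begin{cases}\frac12-s^2,&|s|\le\frac12,\\[1mm](1-|s|)^2,&|s|\ge\frac12.\end{cases}\tag{7}$$
In the proofs of Propositions 1–3 we replace $J(x)$ by $J(\varepsilon x)/(\gamma\varepsilon^2)$, so that $\gamma=\varepsilon=1$.

### 4.1 Euclidean balls

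For $p=2$, let
$$\Delta:=\gamma R^2\cdot\begin{cases}\frac12-\frac{\kappa^2}4,&0\le\kappa\le1,\\[1mm]\big(1-\frac\kappa2\big)^2,&1\le\kappa\le2,\\[1mm]0,&\kappa\ge2.\end{cases}\tag{8}$$

**Proposition 1.** *For $p=2$, Assumption 1 implies $B-J^*\le\Delta$. For all rational data, some $\gamma$-certified spline network attains equality.*

*Proof.* Let $y$ maximize $\Phi$ and put $s=\|y\|$. If $s=1$, then $B=J(y)\le J^*$. Otherwise $\nabla J(y)=y$, and so $\kappa\le\|\nabla J(y)\|+\|y\|=2s$. Write $y=su$ with $\|u\|=1$. For $|x|\le1$, the lower Taylor bound at $y$ gives
$$B-J(xu)\le\frac{1-s^2}2-s(x-s)+\frac{(x-s)^2}2=(x-s)^2+\frac{1-x^2}2.$$
Since $\chi$ decreases on $[0,1]$, we get $B-J^*\le\chi(s)\le\chi(\kappa/2)=\Delta$.

For equality, take $J(x)=g^\top x-\|x\|^2/2$. On $\mathcal X$ this is a spline network with $M=N=-I$. For $\kappa\le2$ it has $B=\frac12+\frac{\kappa^2}4$ and $J^*=H(\kappa)$, whose difference is $\Delta$. For $\kappa\ge2$, equality follows from $B\ge J^*$. ∎

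### 4.2 Boxes

For $p=\infty$, let
$$\Delta:=\gamma R^2\min_{0\le t\le1}\ \frac1n\sum_{i=1}^n\max\Big\{\frac t{2+t},\ \frac12-\frac{t(2-t)}4\kappa_i^2\Big\}.\tag{9}$$
Both (8) and (9) are unchanged by lifting.

**Proposition 2.** *For $p=\infty$, Assumption 1 implies $B-J^*\le\Delta$.*

*Proof.* We extend $J$ as in Assumption 1. Then $F(x)=\|x\|^2/2-J(x)$ is convex on $\mathbb R^n$ with a 2-Lipschitz gradient, and $\Phi=n/2-F$. Let $y$ minimize $F$ over $\mathcal X$, and define
$$\tilde F(x)=F(x)-F(y)-\nabla F(y)^\top(x-y),\qquad r=\nabla F(y)+g=-\nabla\tilde F(0).$$

Smoothness at $y$ gives $\tilde F(y+e)\le\|e\|^2$ for every $e$. Convexity at $0$ then gives
$$\tilde F(0)\le\tilde F(y-r/2)+r^\top(y-r/2)\le r^\top y-\|r\|^2/4.$$
By smoothness at $0$,
$$\tilde F(r/2+e)\le\tilde F(0)-\|r\|^2/4+\|e\|^2\le r^\top y-\|r\|^2/2+\|e\|^2.$$
Fix $t\in[0,1]$, and set $\lambda=t/(1+t)$ and $s=(1-\lambda)y+\lambda r/2$. With $e=x-s$, we have $x=(1-\lambda)(y+e)+\lambda(r/2+e)$. Hence
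$$\tilde F(x)\le\|x-s\|^2+\lambda\big(r^\top y-\|r\|^2/2\big).$$

Consider $x\in\mathcal X$ with $x_i=y_i$ whenever $|y_i|=1$. In all other coordinates $\nabla F(y)_i=0$, so $\tilde F(x)=F(x)-F(y)$. Therefore
$$B-J(x)\le\sum_{i=1}^n\Big[(x_i-s_i)^2+\frac{1-x_i^2}2+\lambda\Big(r_iy_i-\frac{r_i^2}2\Big)\Big].\tag{10}$$
We bound each summand separately.

If $x_i=y_i=\pm1$, the summand equals
$$\lambda^2+\lambda(1-\lambda)r_iy_i-\frac{\lambda(2-\lambda)}4r_i^2\le\frac\lambda{2-\lambda}=\frac t{2+t}.\tag{11}$$

If $|y_i|<1$, then $r_i=g_i$ and we may choose $x_i$ freely. The best choice gives the value
$$\chi(s_i)+t\big(s_ir_i-r_i^2/2\big),$$
where we used $\lambda(r_iy_i-r_i^2/2)=t(s_ir_i-r_i^2/2)$. Keep $r_i$ fixed and regard this value as a function of $y_i\in[-1,1]$.

Where $|s_i|\le\frac12$, completing the square bounds it by $\frac12-t(2-t)g_i^2/4$. At $y_i=\pm1$ it is at most $t/(2+t)$, by (11). On each of the subintervals $\{s_i\ge\frac12\}$ and $\{s_i\le-\frac12\}$ it is convex, and the endpoints belong to the two cases just treated.

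Thus every summand of (10) can be made at most the corresponding maximum in (9). Minimizing over $t$ completes the proof. ∎

Unlike the Euclidean case, a concave quadratic is not extremal in general. The extremal networks have one additional neuron that couples the coordinates.

**Proposition 3.** *Let $p=\infty$. For all rational data and every $\eta>0$, there is a $\gamma$-certified spline network whose data are a lift of the given data and for which $B-J^*\ge\Delta-\eta$.*

The proof is in Appendix A.1.

**Example 1.** Suppose that all $\kappa_i$ equal $\kappa$. The first term in (9) increases with $t$, the second is nonincreasing, and they meet when $t(2+t)=2/\kappa^2$. Hence
$$\frac\Delta{\gamma R^2}=\begin{cases}\frac12-\frac{\kappa^2}4,&\kappa^2\le\frac23,\\[1mm]\frac12\big(\sqrt{\kappa^2+2}-\kappa\big)^2,&\kappa^2\ge\frac23.\end{cases}$$
If $|g_i|=\mu>0$ for all $i$, then $\Delta\sim n\gamma^3\varepsilon^4/(2\mu^2)$ as $\varepsilon\to0$.

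## 5 Hardness for Two-Layer Neural Networks

The value $B$ is the maximum of $J(\text{mean})+\frac\gamma2(\text{total variance})$ over probability distributions on $\mathcal X$. An input of a lift is a list of $m$ vectors, so it also has a mean and a variance. We construct a network that applies $J$ to the mean. It can additionally collect the variance term if a given formula is satisfiable, and almost none of it otherwise.

### 5.1 A test with a tight Hessian certificate

**Lemma 1.** *Fix rationals $\eta\in(0,1)$ and $C\ge1$. There are an integer $A$ and spline activations $\varphi,\psi$, vanishing near $0$ and satisfying $0\le\varphi'',\psi''\le1$, with the following property. From a 3-CNF formula one can compute, in polynomial time, a set $V$ and a rational orthogonal projection $P$ on $(\mathbb R^A)^V$ such that*
$$h(z):=\mathbb E_{v\in V}\Big[\sum_{a\in[A]}\varphi\big((Pz)_{v,a}\big)-\mathbb E_{\omega\in\{\pm1\}^A}\psi\big(\omega^\top(Pz)_v\big)\Big]\tag{12}$$
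*satisfies:*

1. *If the formula is satisfiable, then $h(z)\ge\frac12-\eta$ for some $z$ in which every block $z_v$ is a standard basis vector.*
2. *If it is unsatisfiable, then $h(z)\le\eta$ whenever $\mathbb E_v\|z_v\|^2\le C$.*

The proof is in Appendix A.2. The $\varphi$-neurons reward blocks that have a large coordinate. The $\psi$-neurons prevent an input from collecting this reward by concentrating its norm on a few blocks. The two groups have opposite signs, so only the first increases $M$ and only the second decreases $N$.

### 5.2 From a loose instance to a hard family

**Theorem 2 (Every gap is a hardness gap).** *Fix a $\gamma$-certified spline network $J$ on $\mathcal X$, with $\gamma$ and $\varepsilon$ rational, and fix $\eta>0$. From a 3-CNF formula one can compute, in polynomial time, a lift $\mathcal X'$ and a $\gamma$-certified spline network $J'$ on $\mathcal X'$ such that:*

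1. *$J'(x')=J(Q^\top x')$ in a neighborhood of the range of $Q$. In particular, $\nabla J'(0)=Qg$.*
2. *If the formula is satisfiable, then $\max_{\mathcal X'}J'\ge B-\eta$.*
3. *If it is unsatisfiable, then $\max_{\mathcal X'}J'\le J^*+\eta$.*

*Proof.* A maximizer $y$ of $\Phi$ is the mean of a distribution on finitely many extreme points of $\mathcal X$. This distribution has total variance $R^2-\|y\|^2$. Rounding its points and weights gives rational points $\xi_1,\dots,\xi_q\in\mathcal X$, possibly repeated, whose mean $\bar\xi$ satisfies
$$J(\bar\xi)+\frac\gamma2\sum_is_i^2\ge B-\frac\eta2.\tag{13}$$
Here $f_i(l):=\xi_{l,i}-\bar\xi_i$ and $s_i^2:=\mathbb E_{l\in[q]}f_i(l)^2$, so that $\sum_is_i^2\le R^2$. Terms with $s_i=0$ are omitted below. Apply Lemma 1 with $C\ge\max_iR^2/s_i^2$ and an accuracy $\eta'$ such that $\gamma R^2\eta'\le\eta/2$.

*Construction.* Let $m_0=|V|q^A$ and $m=m_0^2$. Index the copies of $\mathbb R^n$ by
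$$j=(v,k,r)\in V\times[q]^A\times[m_0].$$
The last index only makes $m$ a square. Write $x'=m^{-1/2}(u_j)_j$, so that $Q^\top x'=\mathbb E_ju_j$ and $\|x'\|^2=\mathbb E_j\|u_j\|^2$. Define linear maps $L_i$ by
$$(L_ix')_{v,a}=s_i^{-2}\,\mathbb E_{k,r}\big[u_{(v,k,r),i}\,f_i(k_a)\big],$$
and set
$$J'(x')=J(Q^\top x')+\gamma\sum_is_i^2\,h(L_ix').$$
Since $n$, $q$, and $A$ are constants, this spline network is computable in polynomial time. Each $f_i$ has mean zero, so $L_iQ=0$. As $h$ vanishes near $0$, claim 1 follows.

*Certificate.* The constant $1$ and the functions $k\mapsto f_i(k_a)/s_i$, $a\in[A]$, are orthonormal. For each $v$ and $i$, Bessel's inequality gives
$$\big(\mathbb E_{k,r}u_{(v,k,r),i}\big)^2+s_i^2\|(L_ix')_v\|^2\le\mathbb E_{k,r}u_{(v,k,r),i}^2.$$
We average over $v$, apply Jensen's inequality to the first term, and sum over $i$:
$$\|Q^\top x'\|^2+\sum_is_i^2\,\mathbb E_v\|(L_ix')_v\|^2\le\|x'\|^2.\tag{14}$$

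Let $Z=\gamma\sum_is_i^2\,\mathbb E_v\|(PL_ix')_v\|^2$. The sum of $|c_j|(w_j^\top x')^2$ over the $\varphi$-neurons equals $Z$. The same holds for the $\psi$-neurons, because $\mathbb E\,\omega\omega^\top=I$. The neurons inherited from $J$ keep their pre-activation ranges, because $Q^\top\mathcal X'=\mathcal X$. Since $0\le\varphi'',\psi''\le1$, the matrices (3) of $J'$ satisfy
$$\max\{x'^\top M'x',\,-x'^\top N'x'\}\le\gamma\|Q^\top x'\|^2+Z\le\gamma\|x'\|^2.$$
The last step uses (14) and $\|P\|_2\le1$. Thus $J'$ is $\gamma$-certified.

*Satisfiable case.* Let $z$ be given by Lemma 1, with its nonzero entries at the positions $(v,a(v))$. Take $u_{(v,k,r)}=\xi_{k_{a(v)}}$. Every $u_j$ lies in $\mathcal X$, so $x'\in\mathcal X'$. Moreover $Q^\top x'=\bar\xi$, and orthonormality gives $L_ix'=z$ for every $i$. By (13),
$$J'(x')\ge J(\bar\xi)+\gamma\big(\tfrac12-\eta'\big)\sum_is_i^2\ge B-\eta.$$

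*Unsatisfiable case.* For $x'\in\mathcal X'$, inequality (14) gives $\mathbb E_v\|(L_ix')_v\|^2\le R^2/s_i^2\le C$. Hence $J'(x')\le J^*+\gamma R^2\eta'\le J^*+\eta$. ∎

### 5.3 Standard activation functions

**Proposition 4.** *Let $\sigma$ be tanh, sigmoid, or softplus.*

1. *For every fixed $\theta>0$, the reduction of Theorem 2 can also output a two-layer $\sigma$-network $\tilde J$ with rational weights such that*
$$\sup_{\mathcal X'}|\tilde J-J'|\le\theta,\qquad\|\nabla\tilde J(0)-Qg\|\le\theta,\qquad\sup_{\mathbb R^{nm}}\|\nabla^2(\tilde J-J')\|_2\le\theta.$$
*In particular, $\tilde J$ satisfies Assumption 1 with $\gamma+\theta$.*
2. *There is a constant $c_\sigma>0$ such that, unless P = NP, no polynomial-time verifier has error at most $c_\sigma\gamma R^2$ on all $\gamma$-certified $\sigma$-networks.*

The proof is in Appendix A.3. Part 1 preserves the exact hardness gap, but its Hessian bound uses cancellation between parallel neurons. If $\gamma$ must instead come from applying (3) to individual $\sigma$-neurons, we prove only the constant-factor statement in part 2.

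## 6 Limits of Reachability Analysis

We can now state the main result.

**Theorem 3 (Optimal error).** *Let $p\in\{2,\infty\}$, fix rational data $(g,\gamma,\mathcal X)$, and let $\Delta$ be given by (8) or (9).*

1. *For every network that satisfies Assumption 1 and whose data are a lift of $(g,\gamma,\mathcal X)$, iteration (5) gives error at most $\Delta+16\gamma R^2/(K+1)$ after $K$ evaluations of $J$ and $\nabla J$.*
2. *Let $0<\eta<\Delta$. Unless P = NP, no polynomial-time verifier has error at most $\Delta-\eta$ on all such networks, even if they are restricted to be $\gamma$-certified two-layer spline networks.*

*Proof.* Part 1 combines Theorem 1 with Propositions 1 and 2.

For part 2, Proposition 1 or 3 supplies a fixed network with $B-J^*\ge\Delta-\eta/4$. Apply Theorem 2 to it with accuracy $\eta/4$. The data of every resulting network are a lift of $(g,\gamma,\mathcal X)$. On a satisfiable formula, a verifier must return at least $B-\eta/4$. On an unsatisfiable formula, a verifier with error at most $\Delta-\eta$ returns at most
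$$J^*+\eta/4+\Delta-\eta\le B-\eta/2.$$
Comparing its output with a fixed rational between these two values decides satisfiability. ∎

By (8), on Euclidean balls with $\varepsilon\le\|g\|/(2\gamma)$, the optimal bound is exact and no branching is needed. For every larger radius, some fixed positive accuracy is NP-hard to guarantee. By (9), $\Delta>0$ on every box.

### 6.1 Optimal Versus Centered Bounds

At the center, the upper and lower Taylor bounds of [1] differ by $\gamma R^2\big(1-\frac12(1-\kappa)_+^2\big)$. This holds for $p=2$, and for $p=\infty$ when all $\kappa_i=\kappa$. The function $g^\top x-\gamma\|x\|^2/2$ attains the lower Taylor bound, so this difference is the worst-case error of $\overline J(0)$. Table 1 shows how much of it can be removed.

*Table 1. Worst-case error, in units of $\gamma R^2$.*

| $\kappa$ | 0 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Centered bound of [1] | 0.5 | 0.875 | 1 | 1 | 1 |
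| Polynomial-time optimum, $p=\infty$ | 0.5 | 0.438 | 0.268 | 0.101 | 0.029 |
| Polynomial-time optimum, $p=2$ | 0.5 | 0.438 | 0.25 | 0 | 0 |

At $\kappa=0$, the closed-form bound of [1, Proposition 3] is already optimal, in the following strong sense.

**Corollary 1.** *Let $p\in\{2,\infty\}$ and $0<\eta<\frac14$. Given a $\gamma$-certified spline network that vanishes near the center, it is NP-hard to distinguish $J^*\le\eta\gamma R^2$ from $J^*\ge(\frac12-\eta)\gamma R^2$.*

*Proof.* Apply Theorem 2 to $J=0$ with $n=\gamma=\varepsilon=1$, for which $B=\frac12$ and $J^*=0$. ∎

### 6.2 Consequences for Branching

Consider any BnB method that spends polynomial time per node. It may use any branching rule and recompute local Lipschitz, Hessian, or semidefinite bounds at every node. Unless P = NP, Theorem 3 shows that it needs superpolynomially many nodes in the worst case to reach a fixed tolerance below $\Delta$. Every tolerance above $\Delta$ is reached at the root by (5).

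**Remark 1.** The theorem also covers higher-order methods such as [4]. It is compatible with their gains in low dimension, or when an additional quantity such as the third derivative is small. It also leaves room for computing a smaller $\gamma$ on a particular network. What it fixes is the best guarantee in terms of $(g,\gamma,\mathcal X)$.

## 7 Conclusion

We determined how far derivative-preserving reachability bounds can be improved for a given gradient and Hessian bound. Moving the expansion point lowers the worst-case error to the explicit values (8) and (9), and any further reduction is NP-hard, already for two-layer networks. The exact constant for tanh networks certified neuron by neuron remains open.

## Appendix A: Proofs

### A.1 Proof of Proposition 3

Normalize $\gamma=\varepsilon=1$ and flip signs so that $g\ge0$. Repeat each entry of $g$ exactly $m$ times, where $m$ is a square, and denote the longer vector by $g$ as well. We construct a network on $[-1,1]^{nm}$ with this gradient and with $B-J^*\ge m\Delta-O(1)$, where the constant does not depend on $m$. For large $m$, the rescaled network $J(\sqrt m\,x)/m$ then proves the claim.

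*A balanced partition.* Let
$$a(t)=\frac t{2+t},\qquad b_i(t)=\frac12-\frac{t(2-t)}4g_i^2,\qquad f(t)=\sum_i\max\{a(t),b_i(t)\}.$$
Let $t$ minimize $f$ on $[0,1]$, so that $f(t)=m\Delta$. We may take $t>0$, since $f'(0+)<0$ when $g\ne0$ and $f$ is constant when $g=0$. Put $c=2/(2+t)$.

Partition the coordinates into $S$ and $T$, with $b_i\ge a$ on $S$ and $b_i\le a$ on $T$. Equivalently, $g_i^2\le2/(t(2+t))$ on $S$, and the reverse inequality holds on $T$. Define
$$D:=c^2|T|-(1-t)\sum_{i\in S}g_i^2=2\Big(\sum_{i\in T}a'(t)+\sum_{i\in S}b_i'(t)\Big).$$
If all ties are placed in $S$, then $D=2f'(t-)\le0$. For $t=1$ this forces $D=0$. For $t<1$, placing all ties in $T$ gives $D=2f'(t+)\ge0$. By moving ties one at a time, we can therefore ensure that $|D|\le1+\|g\|_\infty^2$.

*The network.* Set $w_i=-(1-t^2)g_i$ on $S$ and $w_i=(1+t)c=2-c$ on $T$. Define
$$J(x)=g^\top x-\frac{\|x\|^2}2+\rho(w^\top x),\qquad\rho(u)=\max_{0\le\mu\le1}\Big(\mu u-\frac{\mu^2\|w\|^2}4\Big).$$
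If $w=0$, the last term of $J$ vanishes. Otherwise $\rho$ is $C^1$, vanishes for $u\le0$, has second derivative $2/\|w\|^2$ on $(0,\|w\|^2/2)$, and is affine afterwards.

An arbitrarily small uniform perturbation of $J$ on the box makes $w$ rational and replaces $\rho''$ by a trapezoid lying below it. The result is a spline network with $\nabla J(0)=g$ and
$$-I\preceq N\preceq M\preceq-I+2ww^\top/\|w\|^2\preceq I.$$
Both $\max\Phi$ and $\max J$ are continuous under uniform perturbations. It therefore suffices to estimate them for the unperturbed function.

*The gap.* Evaluate $\Phi$ at the point of the box with $y_i=t^2g_i/2$ on $S$ and $y_i=1$ on $T$, and use $\mu=1$. This gives $B\ge\sum_iB_i$, where
$$B_i=\frac12+\frac{2t^2-1}4g_i^2\quad(i\in S),\qquad B_i=g_i+\frac12-\frac{c^2}4\quad(i\in T).$$
Exchanging the maxima over $x$ and $\mu$ gives
$$J^*=\max_{0\le\mu\le1}\sum_iJ_i(\mu),\qquad J_i(\mu)=H(g_i+\mu w_i)-\frac{\mu^2w_i^2}4.$$
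Fix $\mu$ and put
$$e=(1+t)\mu-1,\qquad\vartheta=\frac{1+t}2e-\frac{1-t}4e^2.$$
Both numbers lie in $[-1,1]$.

For $i\in S$, the bound $H(z)\le z^2/2$ gives
$$B_i-J_i(\mu)\ge b_i+(1-t)g_i^2\,\vartheta.\tag{15}$$
For $i\in T$, the formula for $H$ on $[0,\infty)$ gives
$$B_i-J_i(\mu)=a-c^2\vartheta+\frac{tc^2e^2}4-\frac12\big(1-g_i-(1+e)c\big)_+^2.\tag{16}$$
The last two terms of (16) have a nonnegative sum. Indeed, if $t\le\frac12$, then $g_i>1$ and the positive part vanishes. If $t>\frac12$, then $g_i^2\ge\frac23$, so $1-g_i\le\frac13\le c/2$ and
$$1-g_i-(1+e)c\le c\big(-e-\tfrac12\big)\le c|e|/2.$$
The subtracted term is then at most $c^2e^2/8\le tc^2e^2/4$.

Summing (15) and (16) at the maximizing $\mu$, we conclude that
$$B-J^*\ge f(t)-D\vartheta\ge m\Delta-1-\|g\|_\infty^2.\qquad∎$$

### A.2 Proof of Lemma 1

A Label Cover instance consists of a regular graph $(V,\mathcal E)$ and, for each edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}:[A]\to[A']$. A labeling $a:V\to[A]$ satisfies $e$ if $\pi_{ev}(a(v))=\pi_{ew}(a(w))$. We use the following result.

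**Lemma 2** ([16], as stated in [17, Theorem 2.1]). *For all $\zeta,\nu>0$ there are integers $A$ and $A'$, and an integer $d$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta$-fraction. The instances have three properties:*

- *For every $v$ and all labels $a\ne a'$, at most a $\nu$-fraction of the edges $e$ at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.*
- *Every fiber $\pi_{ev}^{-1}(b)$ has at most $d$ elements.*
- *For every $\delta>0$, any set of $\delta|V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

*Parameters.* We choose, in this order,
$$\tau=\frac\eta2,\quad\delta=\frac{\eta^2}{32C},\quad D=\frac C\delta,\quad\zeta=\frac{\delta^2\tau^4}{64D^2},\quad\ell=\frac{16d^2D}{\tau^2},\quad\nu=\frac{\delta^2}{4\ell^2},\quad\Lambda=\frac{4AC}\eta,$$
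where $d=d(\zeta)$ and $A=A(\zeta,\nu)$ come from Lemma 2. Reduce the formula to a Label Cover instance. Let $P$ be the orthogonal projection onto the subspace defined by
$$\sum_{a\in\pi_{ev}^{-1}(b)}z_{v,a}=\sum_{a\in\pi_{ew}^{-1}(b)}z_{w,a}\qquad\text{for all }e=(v,w)\text{ and }b\in[A'].\tag{17}$$
It is rational and computable in polynomial time.

*Activations.* Both activations have value and slope zero at the origin, and their second derivatives are continuous trapezoids.

- The function $\varphi''$ equals $1$ on $[2\tau,1]$ and vanishes outside $(\tau,1+\tau)$.
- The function $\psi''$ equals $1$ for $2\le|u|\le\Lambda$ and vanishes unless $1<|u|<\Lambda+1$.

Integrating twice, we obtain
$$\varphi(u)=0\ \ (u\le\tau),\qquad\varphi(u)\le\min(u^2/2,|u|),\qquad\varphi(1)\ge\tfrac12(1-2\tau)^2\ge\tfrac12-\eta.$$
Also $\psi\ge0$, $\psi(\pm1)=0$, and
$$\psi(u)\ge\tfrac12(|u|-2)_+^2\ge u^2/2-2|u|\qquad(|u|\le\Lambda).$$

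For $u\in\mathbb R^A$, let $\Gamma(u)=\sum_a\varphi(u_a)-\mathbb E_\omega\psi(\omega^\top u)$, so that $h(z)=\mathbb E_v\Gamma((Pz)_v)$. We claim that
$$\Gamma(u)\le2\|u\|+\frac A\Lambda\|u\|^2.\tag{18}$$
If $\|u\|_1\le\Lambda$, then $|\omega^\top u|\le\Lambda$ for every $\omega$. Hence $\mathbb E_\omega\psi(\omega^\top u)\ge\|u\|^2/2-2\|u\|$, and so $\Gamma(u)\le2\|u\|$. Otherwise,
$$\Gamma(u)\le\|u\|_1\le\|u\|_1^2/\Lambda\le A\|u\|^2/\Lambda.$$

*Satisfiable case.* The indicator vector $z$ of a satisfying labeling obeys (17). Thus $Pz=z$ and $h(z)=\varphi(1)\ge\frac12-\eta$.

*Unsatisfiable case.* Replacing $z$ by $Pz$, we may assume that $z$ obeys (17) and that $\mathbb E_v\|z_v\|^2\le C$. Let
$$U=\{v:\max_az_{v,a}>\tau\},\qquad U_0=\{v\in U:\|z_v\|^2\le D\}.$$
We first show that $|U_0|<\delta|V|$, using the decoding argument of [16, 17]. Suppose otherwise. For $v\in U_0$, define
$$I_v=\{a:|z_{v,a}|\ge\tau/(4d)\},\qquad I'_v=\{a:z_{v,a}>\tau/2\}.$$
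Then $|I_v|\le\ell$ and $1\le|I'_v|\le4D/\tau^2$.

The set $U_0$ spans at least $\delta^2|\mathcal E|/2$ edges. At each $v\in U_0$, the map $\pi_{ev}$ fails to be injective on $I_v$ for at most an $\ell^2\nu/2$ fraction of the incident edges. Discarding all such edges removes at most $\ell^2\nu|\mathcal E|$ of them, so at least $\delta^2|\mathcal E|/4$ remain.

Let $e=(v,w)$ be a remaining edge. Choose $a$ with $z_{v,a}>\tau$ and put $b=\pi_{ev}(a)$. No other label in this fiber belongs to $I_v$, so the left-hand side of (17) exceeds $3\tau/4$. On the right-hand side, at most one label belongs to $I_w$, and the others contribute at most $\tau/4$. Hence some $a'\in I'_w$ has $\pi_{ew}(a')=b$.

Label each $v\in U_0$ independently and uniformly from $I'_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac{\delta^2}4\Big(\frac{\tau^2}{4D}\Big)^2=\zeta,$$
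which is a contradiction.

Markov's inequality now gives $|U|\le2\delta|V|$. For $v\notin U$ we have $\Gamma(z_v)\le0$. By (18) and the Cauchy–Schwarz inequality,
$$h(z)\le2\sqrt{2\delta C}+\frac{AC}\Lambda\le\eta.\qquad∎$$

### A.3 Proof of Proposition 4

For each of the three activations, $\sigma''$ is nonzero, integrable, continuous, and vanishes at infinity. We claim that the functions $\sigma''(\lambda u+b)$ with $\lambda\ne0$ span a dense subspace of $C_0(\mathbb R)$. If a finite signed measure $\mu$ annihilates all of them, then
$$\hat\mu(\xi)\,\widehat{\sigma''}(-\xi/\lambda)=0\qquad\text{for all }\xi\text{ and all }\lambda\ne0.$$
Since $\widehat{\sigma''}$ is nonzero at some nonzero point, $\hat\mu$ vanishes away from $0$. By continuity $\mu=0$, and the Hahn–Banach theorem gives the claim.

Consequently, for every spline activation $\rho$ and every $\theta'>0$, there is a finite sum $\tilde\rho(u)=a_0+\sum_ka_k\sigma(\lambda_ku+b_k)$ with
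$$|\tilde\rho(0)-\rho(0)|\le\theta',\qquad|\tilde\rho'(0)-\rho'(0)|\le\theta',\qquad\sup_{\mathbb R}|\tilde\rho''-\rho''|\le\theta'.$$
To obtain it, first approximate $\rho''$. Then correct the slope at $0$ by a multiple of $\sigma(\lambda u)/\lambda$, whose slope there is $\sigma'(0)\ne0$ and whose second derivative tends uniformly to zero with $\lambda$. Finally, adjust $a_0$. By continuity, all parameters can be taken rational.

Absorb the biases of $J'$ into its activations. These then come from a finite list that does not depend on the formula. By (12) and (14), there is a constant $K_0$, also independent of the formula, with
$$\sum_j|c_j|\le K_0,\qquad\sum_j|c_j|w_jw_j^\top\preceq K_0I.$$
Replace every activation $\rho$ by $\tilde\rho$. The value at $0$ changes by at most $K_0\theta'$, and so does the Hessian at every point. By the Cauchy–Schwarz inequality, the same holds for the gradient at $0$. Values on $\mathcal X'$ therefore change by at most $K_0\theta'(1+R+R^2/2)$.

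A small enough $\theta'$ gives the three bounds in part 1. Adding $\tilde J-J'$ to the extension of $J'$ shows that Assumption 1 holds with $\gamma+\theta$.

For part 2, take $J=0$, $n=\gamma=\varepsilon=1$, and $\eta=\theta=1/16$, so that $R=1$. The maximum of $\tilde J$ is at least $3/8$ in the satisfiable case and at most $1/8$ otherwise. Let $K_1$ bound $\sum_k|a_k|\lambda_k^2\sup|\sigma''|$ over the finitely many replacements. Then $\tilde J$ is $K_0K_1$-certified, and both constants depend only on $\sigma$. The claim follows with $c_\sigma=1/(5K_0K_1)$. ∎
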